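# Bishop–Phelps coradiant sets and the dimension of scalarization in multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The weighted sum method is linear in its parameters but misses efficient points of nonconvex problems. Conic scalarization handles nonconvexity by moving a reference point, on which it depends nonlinearly. This paper determines how many parameters are needed to keep both advantages. Let $N(\varepsilon)$ be the least dimension of a linear space of functions whose convex monotone members characterize $\varepsilon$-efficiency, up to a factor two in $\varepsilon$, for all subsets of a fixed convex body in $\mathbb R^p$. For solid Bishop–Phelps coradiant sets we prove the following as $\varepsilon\to0$. The dimension stays bounded if and only if the ordering cone is polyhedral. If $p\ge3$ and an even power of the norm is a polynomial, it has exact order $\log^2(1/\varepsilon)$; for the Euclidean norm the order is $p\log^2(1/\varepsilon)$. If $p\ge4$, there are norms for which it grows at least as a power of $1/\varepsilon$.

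**Keywords** Multiobjective optimization · $\varepsilon$-Efficiency · Bishop–Phelps coradiant set · Augmented dual cone · Scalarization

## 1 Introduction

Multiobjective problems are commonly solved through a family of scalar problems. For convex problems the weighted sums are sufficient. They form a convex cone in a space of dimension $p$, the number of objectives, and this cone does not depend on the feasible set. A basic aim of nonconvex multiobjective optimization is to find a substitute for it.

Approximate solutions go back to Kutateladze [13], and their various definitions were unified through coradiant sets by Gutiérrez et al. [10]. Kasimbeyli [12] enlarged the dual cone by one multiplier and obtained the scalarizing functions $\langle\ell,y\rangle+\alpha\|y\|$. Sayadi-bander et al. [20] joined these two ideas by introducing Bishop–Phelps coradiant sets and their augmented duals. Their Theorem 5 produces some $\varepsilon$-efficient points from the functions above. Their necessary condition, Theorem 6, uses instead $\langle\ell,y-\bar y\rangle+\alpha\|y-\bar y\|$, where $\bar y$ is the point to be characterized. As $\bar y$ varies, these functions span a space of infinite dimension. García-Castaño and Melguizo-Padial [5–7] have since extended the separation theory to normed spaces and to much wider classes of coradiant sets. This leaves the question whether finitely many additional multipliers can replace the moving reference point, and how many are required.

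For the Pareto cone it is known that powers of the objectives convexify the efficient frontier under suitable assumptions [9,14], and that sums of exponentials have a similar effect [15]. Neussel and Stein [16] showed, under a differentiability assumption, that the transformations preserving efficiency and supportedness are the componentwise ones with strictly increasing convex components. Karzand [11] studied the least number of linear scores for polyhedral orders. Transforming one inequality at a time costs one function per facet, so polyhedral approximation of a round cone leads to about $\varepsilon^{-(p-2)/2}$ functions. We know of no earlier construction with fewer functions, and of no lower bound for arbitrary spaces of scalarizing functions.

This paper studies the least dimension $N(\varepsilon)$ of a space whose convex monotone members characterize $\varepsilon$-efficiency on a fixed convex body, up to a factor two in $\varepsilon$. The main result (Corollary 2) is that
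$$N(\varepsilon)=\Theta\big(\log^2(1/\varepsilon)\big)$$
for every solid Bishop–Phelps coradiant set in dimension $p\ge3$ whose norm has a polynomial even power. For such orders, a single explicit map into a space of this dimension allows weighted sums to recover the efficient set of every compact subset of the body to accuracy $\varepsilon$ (Corollary 3). Nonnegative combinations of fixed monotone functions need at least a constant times $\varepsilon^{-(p-2)/2}$ terms for the same characterization (Proposition 1). This saving resembles the one found by Ben-Tal and Nemirovski [2] for lifted polyhedral approximations of the second-order cone, although the problem and the method are different. We also show that, for an arbitrary norm, $N(\varepsilon)$ is bounded exactly when the cone is polyhedral (Corollary 1), and that some norms force polynomial growth when $p\ge4$ (Theorem 3).

Section 2 contains the definitions. The lower bounds are proved in Sect. 3. Section 4 constructs the scalarizations and combines the two sides. Section 5 closes with some open questions.

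## 2 Preliminaries

Consider the problem $\min\{f(x):x\in S\}$ with $f:S\to\mathbb R^p$ and $p\ge2$. We assume only that $A=f(S)$ lies in a fixed compact convex set $Q$ with nonempty interior. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the Lebesgue measure of a set, and $B(r)$ is the Euclidean ball of radius $r$ about $0$.

A set $C$ is coradiant if $tC\subseteq C$ for all $t\ge1$. Put $C(\varepsilon)=\varepsilon C$. Throughout, $C$ is a closed convex coradiant set, $0\notin C$, and the cone
$$K=\operatorname{cl}\bigcup_{\varepsilon>0}C(\varepsilon)$$
is pointed and solid. Its dual cone is $K^*$, and $y\preceq y'$ means $y'-y\in K$. A point $a\in A$ is efficient if $A\cap(a-K)=\{a\}$, and it is $\varepsilon$-efficient if $A\cap(a-C(\varepsilon))=\emptyset$ [10].

Convexity and coradiance give $C+K\subseteq C$. We fix $q\in C\cap\operatorname{int}K$, so that
$$\varepsilon q+K\subseteq C(\varepsilon)\subseteq K. \tag{1}$$
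The Gerstewitz functional $h(y)=\min\{r:y\preceq rq\}$ is sublinear, satisfies $h(y+rq)=h(y)+r$, and vanishes on $-\operatorname{bd}K$ [8].

**Definition 1** [20] Let $\|\cdot\|$ be a norm and $\beta>0$. The set
$$C(\ell,\beta)=\{y:\langle\ell,y\rangle-\|y\|\ge\beta\}$$
is a Bishop–Phelps (BP) coradiant set.

We always assume $\|\ell\|_*>1$, which means that this set is solid. Then $K=\{y:\langle\ell,y\rangle\ge\|y\|\}$.

A function $T$ is monotone if $y\preceq y'$ implies $T(y)\le T(y')$. It is strictly monotone if the inequality is strict whenever also $y\ne y'$.

**Definition 2** The *augmented dual cone* of a linear space $V$ of real functions on $Q$ is the set $V^+$ of its convex monotone members.

For example, let $0\in\operatorname{int}Q$ and let $V$ be spanned by the linear functions and the norm. Then $\langle u,\cdot\rangle+\alpha\|\cdot\|$ belongs to $V^+$ exactly when $\alpha\ge0$ and $\langle u,y\rangle\ge\alpha\|y\|$ on $K$. Up to closure, this is the augmented dual cone of [12].

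**Definition 3** The space $V$ is *$\varepsilon$-complete* if for every $a\in Q$ there are $T\in V^+$ and $\lambda>0$ such that
$$Q\cap(a-C(\varepsilon))\subseteq\{y\in Q:T(y)\le T(a)-\lambda\}\subseteq a-C(\varepsilon/2). \tag{2}$$
The least dimension of an $\varepsilon$-complete space is denoted by $N(\varepsilon)$.

Call $a$ a $\lambda$-minimizer of $T$ on $A$ if $T>T(a)-\lambda$ on $A$. Testing with two-point sets shows that (2) is equivalent to the following statement: for every $A\subseteq Q$ containing $a$,
$$a\text{ is }\tfrac{\varepsilon}{2}\text{-efficient}\ \Longrightarrow\ a\text{ is a }\lambda\text{-minimizer of }T\ \Longrightarrow\ a\text{ is }\varepsilon\text{-efficient}.$$
This is the kind of characterization given in [20, Corollary 1].

**Remark 1** Translating $Q$ does not change $N$, and dilating $Q$ only multiplies $\varepsilon$ by a constant. In the proofs below we may therefore translate and dilate $Q$ by amounts independent of $\varepsilon$.

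## 3 Dimension of augmented dual cones

In this section $V$ is an $\varepsilon$-complete space and $\gamma=2\varepsilon$. Each proof uses only points of a bounded set that does not depend on $\varepsilon$. By Remark 1 we assume that this set lies in $\operatorname{int}Q$.

**Lemma 1** *There are functions $F_a\in V^++\mathbb R$, $a\in Q$, such that $a\mapsto F_a$ is constant on each member of a finite Borel partition of $Q$, and*
$$F_a(y)\le0\ \text{ if }h(y-a)\le-\gamma,\qquad F_a(y)>0\ \text{ if }h(y-a)\ge\gamma. \tag{3}$$
*For $e\in\operatorname{bd}K$ and $\Delta\ge\gamma$, put $\theta(r)=F_a(a-e+rq)$ and $G=\theta(\Delta)-\theta(0)$. Then*
$$G>0\qquad\text{and}\qquad\theta(-r)\ge-2rG/\Delta\quad\text{for }r\ge\gamma. \tag{4}$$

*Proof* Partition $Q$ so that $h(a-b)\le\varepsilon$ for any two points of the same piece. In each piece choose a point $b$, take $T$ and $\lambda$ for $b$ from (2), and put $F_a=T-T(b)+\lambda$ for all $a$ in that piece. Since $|h(y-a)-h(y-b)|\le\varepsilon$, (3) follows from (1) and (2).

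The function $\theta$ is convex and nondecreasing, and $\theta(-\gamma)\le0<\theta(\gamma)$. Comparing its chords over $[-r,\gamma]$ and $[0,\Delta]$ gives $0<\theta(\gamma)-\theta(-r)\le(r+\gamma)G/\Delta$. This implies (4). □

Let $m(K)$ be the number of facets of $K$ if $K$ is polyhedral, and $\infty$ otherwise.

**Theorem 1** $\liminf_{\varepsilon\to0}N(\varepsilon)\ge m(K)$.

*Proof* Fix an integer $m$ with $2\le m\le m(K)$. A hyperplane is tangent to $K$ if it is the unique supporting hyperplane at some point. A solid closed convex set is the intersection of its tangent half-spaces [19, Theorem 18.8]. Hence there are $e_1,\dots,e_m\in\operatorname{bd}K$ with distinct tangent hyperplanes. For $i\ne k$ we have $e_i+e_k\in\operatorname{int}K$, because a hyperplane supporting $K$ at the sum would support it at both terms. After scaling these vectors, there is $b\in(0,1]$ with
$$e_k\preceq q,\qquad e_i+e_k\succeq2bq\quad(i\ne k).$$

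Let $G_k(a)$ be the number $G$ of Lemma 1 for $e=2e_k$ and $\Delta=b$, and let $\sigma(a)=-F_a(a-2q)$. By (3), (4) and monotonicity, $0\le\sigma(a)\le4G_k(a)/b$. Put
$$L=m!\,(4/b)^m,\qquad D_k=\{a:G_k(a)\le L\sigma(a)\}.$$
Suppose that $\dim V<m$. We derive a contradiction for small $\varepsilon$.

*Step 1. For each $w$, we have $w+e_k\in D_k$ for at least two indices $k$.* Put $a_k=w+e_k$ and
$$P_{ik}=\frac{F_{a_k}(w-e_i+bq)-F_{a_k}(w-e_i)}{G_k(a_k)}.$$
Differences annihilate constants, so $\operatorname{rank}P\le\dim V<m$. The diagonal entries equal $1$. For $i\ne k$,
$$a_k-2q\preceq w-e_i\preceq w-e_i+bq\preceq a_k-bq.$$
Therefore $0\le P_{ik}\le\sigma(a_k)/G_k(a_k)\le4/b$, and $P_{ik}<1/L$ if $a_k\notin D_k$. Every nonidentity permutation uses off-diagonal entries in at least two columns. If the claim failed, we would have $|\det P-1|\le m!\,(4/b)^{m-1}/L<1$, which is impossible.

*Step 2. Choice of a configuration.* Let $r_0=\max_k|e_k|$ and $B_i=B(R+ir_0)$ for $i=0,1,2$, where $R$ is so large that $|B_2|\le\frac43|B_0|$. Integrating Step 1 over $w\in B_0$ gives $\sum_k|D_k\cap B_1|\ge\frac32|B_2|$. Since $\binom t2\ge t-1$ for integers $t\ge0$,
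$$\sum_{k<l}|D_k\cap D_l\cap B_1|\ge\tfrac12|B_2|.$$
Fix $k\ne l$ with $|D_k\cap D_l\cap B_1|\ge|B_2|/m^2$.

Choose $\rho\in(0,1)$ with $8L\rho/(1-\rho)<b^2$. Put $n=m^2(m+1)$ and $s_j=\rho^{2j}$ for $j=1,\dots,n$. Averaging over $y_0\in B_2$, we find a point $y_0$ and a set $I$ of $m+1$ indices such that
$$a_j':=y_0+s_je_l\in D_k\cap D_l\qquad(j\in I).$$
In particular $\sigma(a_j')>0$. Put $y_i=y_0-s_ie_k$.

*Step 3. A nonsingular matrix.* Assume $\gamma\le bs_n$, and let $i,j\in I$ and $s=\min\{s_i,s_j\}$. We have
$$y_i\succeq a_j'-2e_k-s_jq,\qquad y_i\succeq a_j'-2e_l-s_iq,\qquad y_i\preceq a_j'-2bsq.$$
Apply (4) to the first two relations. For the third, use convexity of $r\mapsto F_{a_j'}(a_j'-rq)$ on $[\gamma,2]$. The result is
$$\frac b2\,s\le\frac{-F_{a_j'}(y_i)}{\sigma(a_j')}\le\frac{2L}{b}\,s.$$
Divide the middle expression by $\sqrt{s_is_j}$. The resulting matrix has diagonal entries at least $b/2$ and off-diagonal entries in $[0,2L\rho^{|i-j|}/b]$. It is strictly diagonally dominant, hence of rank $m+1$. But its rank is at most $\dim(V+\mathbb R)\le m$. □

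For smooth cones this argument can be made quantitative. The diagonally dominant matrix is replaced by a Cauchy matrix, with geometric nodes as in Newman's approximation of $|x|$ [17].

**Lemma 2** *For small $\eta>0$, let $\tau=\pi^2/\log(1/\eta)$, $n=\lfloor\pi^{-2}\log^2(1/\eta)\rfloor$ and $s_i=\exp(-i\tau)$ for $i=1,\dots,n$. Then $s_i\in[\eta,1]$, and the matrix $M=\big(1/(s_i+s_j)\big)$ has an inverse whose entries are at most $2/\eta$ in modulus.*

*Proof* The first assertion is clear. Cauchy's inversion formula reads
$$(M^{-1})_{ij}=\frac{4s_is_j}{s_i+s_j}\,b_ib_j,\qquad b_i=\prod_{k\ne i}\frac{s_i+s_k}{s_i-s_k}.$$
The fraction in front of $b_ib_j$ is at most $2$, and
$$\log|b_i|\le2\sum_{k\ge1}\log\coth\frac{k\tau}2\le\frac2\tau\int_0^\infty\log\coth\frac x2\,dx=\frac{\pi^2}{2\tau}=\frac12\log\frac1\eta.\qquad\square$$

**Theorem 2** *Let $p\ge3$ and let $\operatorname{bd}K\setminus\{0\}$ be a $C^3$ hypersurface. Then*
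$$\liminf_{\varepsilon\to0}\frac{N(\varepsilon)}{\log^2(1/\varepsilon)}\ge\frac{p-2}{(18\pi)^2}.$$

*Proof* We show that in a space of small dimension, most of the functions $F_a$ cross the boundary of $a-K$ almost linearly. Monotonicity then determines them, up to a factor, near a whole boundary ray. Their values there contain a Cauchy matrix.

Let $X$ be a linear hyperplane with $X\cap K=\{0\}$, and put $g(x)=h(-x)$ for $x\in X$. Then
$$h(-tq-x)=g(x)-t,\qquad e(x):=g(x)q+x\in\operatorname{bd}K.$$
The function $g$ is positive on $X\setminus\{0\}$. It is $C^3$ there by the implicit function theorem, since no supporting hyperplane of $K$ contains $q$.

Let $x_0$ minimize $g$ on the Euclidean unit sphere of $X$, and let $Z=X\cap x_0^\perp$, a space of dimension $p-2$. We have $g(x)\ge g(x_0)|x|$ with equality at $x_0$. Hence the Hessian $g''(x)$ is uniformly positive definite on $Z$ for all $x$ in a small closed ball $U$ of $x_0+Z$ about $x_0$.

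From now on $\varepsilon$ is small, and implied constants are independent of $\varepsilon$ and $V$. Put
$$\eta=\gamma^{1/18},\qquad\kappa=\eta^4,\qquad\Delta=\eta^{15},\qquad m=\lceil1/\eta\rceil,\qquad r_0=1+\max_{x\in U}|e(x)|.$$
Take equally spaced points $x_1,\dots,x_m$ running along a diameter of $U$, and let $e_k=e(x_k)$. Strong convexity gives a constant $c_0>0$ with
$$h(-e_i-e_k)=2g\Big(\frac{x_i+x_k}2\Big)-g(x_i)-g(x_k)\le-c_0\eta^2\qquad(i\ne k). \tag{5}$$
Let $n$ and $s_i$ be as in Lemma 2, and suppose that $\dim V<(p-2)n$. It suffices to reach a contradiction.

*Step 1. Kinks are rare in some direction.* Take $\theta$ and $G$ from Lemma 1 with $e=2\kappa e_k$. Call $a$ *$k$-bad* if
$$\theta(\Delta)-2\theta(0)+\theta(-\Delta)>\eta^3G.$$
Put $J=c_0\kappa\eta^2/4$. Choose $w_0\in B(3r_0)$ and $\xi_1,\dots,\xi_m\in[0,J]$ independently and uniformly, and set
$$w_k=w_0-\kappa e_k+\xi_kq,\qquad a_k=w_k+2\kappa e_k.$$
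Let $G_k=F_{a_k}(w_k+\Delta q)-F_{a_k}(w_k)$ and
$$P_{ik}=\frac{F_{a_k}(w_i+\Delta q)-2F_{a_k}(w_i)+F_{a_k}(w_i-\Delta q)}{G_k}.$$
This matrix is nonnegative by convexity and has rank at most $\dim V$. The point $a_k$ is $k$-bad exactly when $P_{kk}>\eta^3$.

Fix $i\ne k$, condition on $w_0$ and $\xi_k$, and let $\phi(r)=F_{a_k}(w_0-\kappa e_i+rq)$. By (5),
$$h(w_0-\kappa e_i+3Jq-a_k)\le-J\le-\gamma,$$
so $\phi(3J)\le0$. With $c_1=\max_{x\in U}h(e(x))$ we also have $w_0-\kappa e_i+Jq\succeq w_k-c_1\kappa q$. Thus (4) gives $\phi(J)\ge-2c_1\kappa G_k/\Delta$.

The function $\psi(r)=\phi(r+\Delta)-\phi(r)$ is nonnegative and nondecreasing, and
$$\psi(J)\le\frac{\Delta}{2J}\big(\phi(3J)-\phi(J)\big)\le\frac{c_1\kappa G_k}{J}.$$
The conditional mean of $P_{ik}$ is therefore
$$\frac1{JG_k}\int_0^J\big(\psi(r)-\psi(r-\Delta)\big)\,dr\le\frac{\Delta\psi(J)}{JG_k}\le\frac{c_1\kappa\Delta}{J^2}=O(\eta^7).$$

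The sum of all off-diagonal entries thus has mean $O(\eta^5)$. By Markov's inequality it is less than $\eta^3$ with probability $1-O(\eta^2)$. In that event the principal submatrix on the bad indices is strictly diagonally dominant, so there are at most $\dim V$ bad indices. Consequently
$$\sum_k\Pr(a_k\text{ is }k\text{-bad})\le\dim V+O(m\eta^2)=O(n).$$
Since $|a_k-w_0|\le r_0$, the density of $a_k$ on $B(2r_0)$ is $1/|B(3r_0)|$. Hence, for some $k$, the $k$-bad points of $B(2r_0)$ have measure $O(\eta n)$. Fix this $k$.

*Step 2. The shape of $F_a$ when $a$ is not $k$-bad.* Choose a basis $z_1,\dots,z_{p-2}$ of $Z$ that is orthonormal for $g''(x_k)$. For $\zeta\in\mathbb R^{p-2}$ put $z=\sum_l\zeta_lz_l$ and $v(\zeta)=z+g'(x_k)[z]\,q$. Homogeneity and Taylor's formula give, for small $|\zeta|/s$,
$$h(-se_k-v(\zeta))=g(sx_k+z)-sg(x_k)-g'(x_k)[z]=\frac{|\zeta|^2}{2s}+O\Big(\frac{|\zeta|^3}{s^2}\Big). \tag{6}$$
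Suppose that $a$ is not $k$-bad, and let $c_a=G/\Delta>0$. We claim that
$$F_a(a-se_k-v(\zeta))=c_a\Big(\frac{|\zeta|^2}{2s}+O(\gamma)\Big)\qquad\text{for }2\eta\le s\le2,\ \ |\zeta|\le\eta^8/2. \tag{7}$$

The chord of $\theta$ over $[0,\Delta]$ has slope $c_a$, and the chord over $[-\Delta,0]$ has slope at least $(1-\eta^3)c_a$. Also $\theta(0)\le\theta(-\gamma)+c_a\gamma\le c_a\gamma$. Since $\theta$ lies below its chords and $\eta^3\Delta=\gamma$,
$$\theta(r)\le c_a(r+2\gamma)\qquad(|r|\le\Delta). \tag{8}$$

Write $y=a-se_k-v(\zeta)$, $w=a-2\kappa e_k$ and $r_y=h(y-a)$. Applying (6) at $s$ and at $s-2\kappa$ gives
$$r_y=\frac{|\zeta|^2}{2s}+O(\eta^{22}),\qquad|r_y|\le\frac\Delta4,\qquad h(y-w)=r_y+O(\gamma).$$
The last estimate uses $\kappa|\zeta|^2/s^2=O(\eta^{18})$.

Consider the convex function $\varphi(r)=F_a(y+(r-r_y)q)-c_ar$. We have $y+(r-r_y)q\preceq w+(r+O(\gamma))q$. Monotonicity and (8) therefore give $\varphi(r)\le O(c_a\gamma)$ for $|r|\le\Delta/2$. On the other hand, $\varphi(\gamma)>-c_a\gamma$ by (3). Hence
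$$\varphi(r_y)\ge2\varphi(\gamma)-\varphi(2\gamma-r_y)\ge-O(c_a\gamma).$$
So $|\varphi(r_y)|=O(c_a\gamma)$, which proves (7).

*Step 3. The Cauchy matrix.* Put $t=\eta^8/4$, and let $v_l$ be the image under $v$ of the $l$th coordinate vector. For $i,j\le n$ and $l,l'\le p-2$ define
$$a_{jl}=y_0+s_je_k+tv_l,\qquad y^\pm_{il'}=y_0-s_ie_k\mp tv_{l'}.$$
The points $y_0\in B(r_0)$ for which some $a_{jl}$ is $k$-bad have measure $O(\eta n^2)=o(1)$. Choose any other $y_0\in B(r_0)$. By (7), and because $\gamma/t^2=O(\eta^2)$,
$$\frac{F_{a_{jl}}(y^+_{il'})-F_{a_{jl}}(y^-_{il'})}{2t^2c_{a_{jl}}}=\frac{\delta_{ll'}}{s_i+s_j}+O(\eta^2).$$
The matrix on the left has rank at most $\dim V$. The main term on the right consists of $p-2$ diagonal copies of $M$. By Lemma 2, the product of its inverse and the error matrix has norm $O(n^2\eta)<1$. The rank is therefore $(p-2)n$, a contradiction. □

Theorem 2 applies to every BP coradiant set with $p\ge3$ whose norm is $C^3$ away from $0$. Indeed, the derivative of $\langle\ell,y\rangle-\|y\|$ in the direction $q$ is at least $\langle\ell,q\rangle-\|q\|>0$.

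The next statement adapts the standard example of order dimension theory [4].

**Proposition 1** *Let $K$ be as in Theorem 2. Suppose that the functions $T$ in (2) can be chosen as nonnegative combinations of $n$ monotone functions independent of $a$. Then $n\ge c\,\varepsilon^{-(p-2)/2}$ for small $\varepsilon$, where $c>0$ does not depend on $\varepsilon$.*

*Proof* Choose at least $c\,\varepsilon^{-(p-2)/2}$ points $x_k\in U$, separated by a large constant times $\sqrt\varepsilon$. As in (5), the vectors $e_k=e(x_k)$ satisfy $h(-e_i-e_k)\le-2\gamma$ for $i\ne k$. Put $y_k=-e_k+\gamma q$ and $b_k=e_k-\gamma q$. Then $y_i\preceq b_k$ for $i\ne k$, while $F_{e_k}(y_k)>0\ge F_{e_k}(b_k)$.

For each $k$, one of the $n$ functions therefore satisfies $\phi(y_k)>\phi(b_k)$. The same function cannot serve two indices $i\ne k$, since this would give
$$\phi(y_k)>\phi(b_k)\ge\phi(y_i)>\phi(b_i)\ge\phi(y_k).\qquad\square$$

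**Theorem 3** *Let $p\ge4$ and $j=\lfloor p/2\rfloor-1$. There are a norm on $\mathbb R^p$ and a BP coradiant set for it such that $N(\varepsilon)\ge\varepsilon^{-j/2+o(1)}$ as $\varepsilon\to0$.*

*Proof* We use a theorem of Alon, Frankl and Rödl [1]: for an absolute constant $c>0$ and every $n$, there is an $n\times n$ sign matrix such that every real matrix with these strict signs has rank at least $cn$.

Regard $\mathbb R^j\times\mathbb R^j$ as a coordinate subspace of $\mathbb R^{p-2}$. Let
$$\delta_k=k^{-2}2^{-k},\qquad\Xi_k=\delta_k\{1,\dots,2^k\}^j,\qquad\Gamma_k=c_k+\Xi_k\times\Xi_k.$$
Since $\sum k^{-2}<\infty$, a bounded sequence $(c_k)$ can be chosen so that $\Gamma_k$ has distance at least $\delta_k$ from the other grids and from the unit ball. Label $\Gamma_k$ by a sign matrix of order $2^{jk}$ as above. Let $Y$ be the closure of the union of the unit ball and all negatively labelled points. Put
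$$\chi(x)=(1,x,|x|^2),\qquad\Omega=\operatorname{co}\chi(Y),\qquad K=\mathbb R_+\Omega.$$

This is a BP cone, by a variant of Petschke's construction [18]. Take $\omega$ in the relative interior of $\Omega$, and take the convex hull of $\pm\Omega$ and $\pm(1+t)\omega$ as unit ball. A segment from $(1+t)\omega$ to the hull of $-\Omega$ and $-(1+t)\omega$ meets the hyperplane $y_1=1$ within $O(t)$ of $\omega$. For small $t>0$ the section of the ball by this hyperplane is therefore $\Omega$. With $\ell=(1,0,\dots,0)$ we have $\|\ell\|_*=1+t$, and $C=C(\ell,1)$ has the cone $K$.

For $\xi,\xi'\in\Xi_k$ put
$$a_{\xi'}=\chi(c_k+(0,\xi')),\qquad y_\xi=\chi(c_k)-\chi(c_k+(\xi,0))-\gamma q.$$
Then $y_\xi-a_{\xi'}=-\chi(x)-\gamma q$, where $x=c_k+(\xi,\xi')$. If $x$ is labelled negatively, then $\chi(x)\in K$, and $F_{a_{\xi'}}(y_\xi)\le0$ by (3).

If $x$ is labelled positively, consider the linear functional that maps $\chi(x')$ to $|x'-x|^2-\delta_k^2$ for every $x'$. It is nonnegative on $K$, has bounded norm, and equals $-\delta_k^2$ at $\chi(x)$. Hence $h(-\chi(x))\ge c'\delta_k^2$ for a constant $c'>0$. So $F_{a_{\xi'}}(y_\xi)>0$ whenever $c'\delta_k^2\ge2\gamma$.

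For such $k$, subtracting a small constant from the functions produces the prescribed strict signs, and so $\dim V+1\ge c\,2^{jk}$. The largest such $k$ satisfies $2^k=\varepsilon^{-1/2+o(1)}$. □

## 4 Scalarization

For polyhedral cones, the familiar sums of exponentials (see for instance [15]) complement Theorem 1.

**Corollary 1**

(a) *If $K$ is polyhedral and $C=q+K$, then $N(\varepsilon)=m(K)$ for all small $\varepsilon$.*

(b) *If $C$ is a BP coradiant set for any norm, then $N(\varepsilon)$ is bounded as $\varepsilon\to0$ if and only if $K$ is polyhedral.*

*Proof* The lower bounds follow from Theorem 1. Suppose that there are $u_1,\dots,u_r\in K^*$, $r\ge2$, with
$$C\subseteq P:=\{y:\langle u_i,y\rangle\ge1,\ i=1,\dots,r\}\subseteq C(3/4).$$
Put $\mu=3(\log r)/\varepsilon$ and
$$T(y)=\sum_{i=1}^r\exp\big(\mu(\langle u_i,y-a\rangle+\varepsilon)\big).$$
These functions are convex and monotone, and they lie in a space of dimension at most $r$ that is independent of $a$. We have $T\le r$ on $a-C(\varepsilon)$. Conversely, $T(y)\le r$ implies $a-y\in\frac23\varepsilon P\subseteq C(\varepsilon/2)$. Thus (2) holds with $\lambda=T(a)-r>0$, and $N(\varepsilon)\le r$. For (a), take $P=C$.

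For (b), let $K$ be polyhedral. On the polytope $W=\{u\in K^*:\langle u,q\rangle=1\}$ define $\rho(u)=\inf_{y\in C}\langle u,y\rangle$. Since $C+K\subseteq C$, separation gives
$$C=\{y:\langle u,y\rangle\ge\rho(u)\text{ for all }u\in W\}.$$
Definition 1 gives $C\subseteq tq+K$ for small $t>0$, so $\rho\ge t$. A finite upper semicontinuous concave function on a polytope is continuous [19, Theorems 10.2 and 20.5]. We may therefore triangulate $W$, with vertices $w_i$, so that the piecewise linear interpolant of $\rho$ is at least $\frac34\rho$. The vectors $u_i=w_i/\rho(w_i)$ define the required set $P$. □

We turn to the main construction. For $s<0$ and $R\ge0$, the function $s+R^d|s|^{1-d}$ has the same sign as $s+R$ but is polynomial in $R$. We substitute an affine function for $s$ and $\|y-a\|$ for $R$. The singular factor is replaced by a short sum of exponentials, whose translates span a space of small dimension. Such sums are classical [3]. The next lemma shows that convexity and monotonicity can be kept, also beyond the singularity.

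**Lemma 3** *Let $d\ge2$ be an integer. For every small $\delta>0$ there is a positive combination $E(s)$ of at most $1+\frac{(d+3)(d+5)}{2\pi}\log^2(1/\delta)$ exponentials such that the function*
$$H(s,R)=s+R^dE(s)+\Psi(s),\qquad\Psi(s)=\delta\exp(s)+\exp\big((s+2\delta)/\delta^2\big),$$
*has the following properties on $[-1,\infty)\times[0,1]$:*

(a) *$H$ is convex, and $H_s>H_R\ge0$;*

(b) *$H<0$ if $s+R\le-3\delta$, and $H>0$ if $s+R>0$.*

*Proof* Implied constants depend only on $d$. Put $\nu=\delta^{d+3}$, $\tau=2\pi/\log(1/\nu)$, $\mu_j=\exp(j\tau)$ and
$$E(s)=\frac{\tau}{\Gamma(d-1)}\sum_{\nu\le\mu_j\le\delta^{-2}}\mu_j^{d-1}\exp(\mu_js).$$
The number of terms is as stated.

Let $-1\le s\le-\delta$ and $k\in\{d-1,d,d+1\}$. Poisson summation for $u\mapsto\exp(ku-|s|\exp u)$ gives
$$\tau\sum_{j\in\mathbb Z}\mu_j^k\exp(\mu_js)=|s|^{-k}\sum_{n\in\mathbb Z}\Gamma\Big(k-\frac{2\pi\mathrm in}{\tau}\Big)|s|^{2\pi\mathrm in/\tau}=\Gamma(k)|s|^{-k}(1+O(\nu)),$$
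because $|\Gamma(k+\mathrm i\xi)|=O(\exp(-|\xi|))$. The terms with $\mu_j<\nu$ contribute $O(\nu)$. So do those with $\mu_j>\delta^{-2}$, since for them $\exp(\mu_js)\le\exp(-\sqrt{\mu_j})$. With $E_0(s)=|s|^{1-d}$ we obtain
$$E^{(i)}=E_0^{(i)}(1+O(\nu))\quad\text{on }[-1,-\delta],\qquad i=0,1,2. \tag{9}$$

Clearly $H_R\ge0$ and $H_{RR}\ge0$. Computing the gradient and the Hessian determinant shows that (a) follows from
$$1+R^dE'-dR^{d-1}E+\Psi'>0,\qquad R^d\Big(E''-\frac d{d-1}\frac{E'^2}{E}\Big)+\Psi''\ge0. \tag{10}$$

First let $s\le-\delta$ and $x=R/|s|$. Then
$$1+R^dE_0'-dR^{d-1}E_0=1+(d-1)x^d-dx^{d-1}\ge0,\qquad E_0''=\frac d{d-1}\frac{E_0'^2}{E_0},$$
where the inequality is the one between the arithmetic and geometric means. By (9), passing from $E_0$ to $E$ causes errors $O(\nu\delta^{-d-1})=O(\delta^2)$ in (10). These are absorbed by $\Psi',\Psi''\ge\delta/3$.

Now let $s\ge-\delta$. We have $0\le E'\le\delta^{-2}E$ everywhere, and $E(-\delta)\le2\delta^{1-d}$. For small $\delta$ it follows that
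$$dE(s)\le2d\,\delta^{1-d}\exp\big((s+\delta)/\delta^2\big)\le\exp\big((s+2\delta)/\delta^2\big).$$
Hence $\Psi'\ge dE$ and $\Psi''\ge d\delta^{-4}E\ge dE'^2/E$. This gives (10) and completes (a).

If $s+R\le-3\delta$, then $R^dE_0(s)\le R$, and
$$H\le-3\delta+O(\nu)+\delta+\exp(-1/\delta)<0.$$
If $s+R>0$ and $s\le-\delta$, then $R^dE_0(s)\ge|s|$, so $H\ge\delta/3-O(\nu)>0$. Finally, if $s\ge-\delta$, then $H\ge-\delta+\exp(1/\delta)>0$. □

Call a norm *polynomial of degree $d$* if $d\ge2$ is even and $\|y\|^d$ is a polynomial. Let $D$ be the dimension of the span of all translates of this polynomial. Always $D\le\binom{p+d}{d}$. For the norm $(\sum_iy_i^d)^{1/d}$, expanding the powers gives $D\le p(d-1)+2$.

**Theorem 4** *Let $C$ be a BP coradiant set for a polynomial norm of degree $d$. As $\varepsilon\to0$, there are $\varepsilon$-complete spaces of real analytic functions of dimension at most*
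$$(1+o(1))\,\frac{(d+3)(d+5)}{2\pi}\,D\,\log^2(1/\varepsilon).$$
*The functions $T$ in (2) can be chosen strictly monotone.*

*Proof* By Remark 1, assume that $\|y-a\|\le1/\|\ell\|_*$ for all $y,a\in Q$. Take $H$ from Lemma 3 with $\delta=\varepsilon\beta/6$. For $a\in Q$ put
$$s(y)=\langle\ell,y-a\rangle+\varepsilon\beta/2,\qquad R(y)=\|y-a\|,\qquad T(y)=H(s(y),R(y)).$$
The function $T$ is convex, because $H$ is convex and nondecreasing in $R$.

Let $y,y+k\in Q$ with $k\in K\setminus\{0\}$. On passing from $y$ to $y+k$, the value of $s$ increases by $\langle\ell,k\rangle\ge\|k\|$, and $R$ decreases by at most $\|k\|$. The gradient inequality for $H$ gives
$$T(y+k)-T(y)\ge(H_s-H_R)\|k\|>0.$$

By Definition 1,
$$y\in a-C(\varepsilon)\iff s+R\le-3\delta,\qquad y\in a-C(\varepsilon/2)\iff s+R\le0.$$
Lemma 3(b) now gives (2) with $\lambda=T(a)>0$.

Let $P_1,\dots,P_D$ be a basis of the span of the translates of $\|\cdot\|^d$, and let $\mu_j$ run through the exponents of $E$. Up to an additive constant, which does not affect (2), $T$ is a linear combination of the functions
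$$\langle\ell,y\rangle,\qquad\exp\langle\ell,y\rangle,\qquad\exp\big(\langle\ell,y\rangle/\delta^2\big),\qquad P_i(y)\exp\big(\mu_j\langle\ell,y\rangle\big). \tag{11}$$
They do not depend on $a$, and counting them proves the theorem. □

**Remark 2** The factor two in Definition 3 is not essential. To replace $\varepsilon/2$ by any $\varepsilon'\in(0,\varepsilon)$, take $s(y)=\langle\ell,y-a\rangle+\varepsilon'\beta$ and $3\delta=(\varepsilon-\varepsilon')\beta$. The dimension becomes $O\big(\log^2(1/(\varepsilon-\varepsilon'))\big)$. The lower bounds are unchanged, since they use the second inclusion of (2) only through $C(\varepsilon/2)\subseteq K$.

Polynomial norms are smooth away from $0$. Theorems 2 and 4 therefore give the main result.

**Corollary 2** *Let $p\ge3$ and let $C$ be a BP coradiant set for a polynomial norm of degree $d$. Then*
$$\frac{p-2}{(18\pi)^2}\le\liminf_{\varepsilon\to0}\frac{N(\varepsilon)}{\log^2(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{\log^2(1/\varepsilon)}\le\frac{(d+3)(d+5)}{2\pi}\,D.$$
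*For the Euclidean norm the last expression is at most $6(p+2)$. In that case $N(\varepsilon)$ lies between two absolute positive multiples of $p\log^2(1/\varepsilon)$ for all $\varepsilon$ below a threshold depending on $C$ and $Q$.*

The construction also generates solutions. This gives a weighted sum theorem with no convexity assumption on $A$.

**Corollary 3** *Let $C$ be a BP coradiant set for a polynomial norm. For small $\varepsilon$ there are maps $\Phi,w:Q\to\mathbb R^n$, with $n=O(\log^2(1/\varepsilon))$, that have the following property. For every nonempty compact $A\subseteq Q$ and every $a\in Q$, the problem*
$$\min_{y\in A}\ \langle w(a),\Phi(y)\rangle$$
*has a solution, and every solution $\bar y$ is efficient in $A$. If $a\in A$, then $\bar y\preceq a+\varepsilon q$.*

*Proof* Apply Theorem 4 on $Q+[0,1]q$, and let $\Phi$ list a basis of the resulting space. Let $w(a)$ be the coefficient vector of the function $T$ associated with $b=a+\varepsilon q$. Since $T$ is continuous and strictly monotone, minimizers exist and are efficient. If $a\in A$, then $a\in b-C(\varepsilon)$ gives
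$$T(\bar y)\le T(a)\le T(b)-\lambda.$$
By (2), $\bar y\in b-C(\varepsilon/2)\subseteq b-K$. □

## 5 Conclusion

On a fixed convex body, and within the class of convex monotone scalarizations, the moving reference point of conic scalarization can be replaced by a number of multipliers independent of $\varepsilon$ exactly when the Bishop–Phelps cone is polyhedral. For polynomial norms in dimension at least three, the necessary and sufficient number has order $\log^2(1/\varepsilon)$. Theorem 3 shows that some assumption on the norm is needed when $p\ge4$.

These results concern dimension only. The functions (11) contain exponents of order $\varepsilon^{-2}$, and no claim is made about the cost of solving the scalar problems. We leave open the exact constant in Corollary 2, the worst growth of $N(\varepsilon)$ over all norms, and whether Theorems 1 and 2 remain true for monotone scalarizing functions that need not be convex.

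## References

1. Alon, N., Frankl, P., Rödl, V.: Geometrical realization of set systems and probabilistic communication complexity. In: Proc. 26th IEEE Symposium on Foundations of Computer Science, 277–280 (1985)
2. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. **26**, 193–205 (2001)
3. Beylkin, G., Monzón, L.: Approximation by exponential sums revisited. Appl. Comput. Harmon. Anal. **28**, 131–149 (2010)
4. Dushnik, B., Miller, E.W.: Partially ordered sets. Amer. J. Math. **63**, 600–610 (1941)
5. García-Castaño, F., Melguizo-Padial, M.Á.: Nonlinear separation theorems for co-radiant sets and optimality conditions for approximate and proper approximate solutions in vector optimization. arXiv:2503.10193
6. García-Castaño, F., Melguizo-Padial, M.Á.: Separation of regular co-radiant sets via inner approximating sequences, radial profile functions and applications to optimization. arXiv:2607.10727
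7. García-Castaño, F., Melguizo-Padial, M.Á.: Directional fineness for radiant and co-radiant sets: separation and quantitative approximation. arXiv:2610.25141
8. Gerth, C., Weidner, P.: Nonconvex separation theorems and some applications in vector optimization. J. Optim. Theory Appl. **67**, 297–320 (1990)
9. Goh, C.J., Yang, X.Q.: Convexification of a noninferior frontier. J. Optim. Theory Appl. **97**, 759–768 (1998)
10. Gutiérrez, C., Jiménez, B., Novo, V.: A unified approach and optimality conditions for approximate solutions of vector optimization problems. SIAM J. Optim. **17**, 688–710 (2006)
11. Karzand, M.: Dimension reduction for comparison and optimization. arXiv:2612.42036
12. Kasimbeyli, R.: A nonlinear cone separation theorem and scalarization in nonconvex vector optimization. SIAM J. Optim. **20**, 1591–1619 (2010)
13. Kutateladze, S.S.: Convex ε-programming. Soviet Math. Dokl. **20**, 391–393 (1979)
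14. Li, D.: Convexification of a noninferior frontier. J. Optim. Theory Appl. **88**, 177–196 (1996)
15. Lin, X., Zhang, X., Yang, Z., Liu, F., Wang, Z., Zhang, Q.: Smooth Tchebycheff scalarization for multi-objective optimization. In: Proc. International Conference on Machine Learning (2024)
16. Neussel, F., Stein, O.: On supportedness-promoting image space transformations in multiobjective optimization. Optimization (2026). doi:10.1080/02331934.2026.2680422
17. Newman, D.J.: Rational approximation to $|x|$. Michigan Math. J. **11**, 11–14 (1964)
18. Petschke, M.: On a theorem of Arrow, Barankin, and Blackwell. SIAM J. Control Optim. **28**, 395–401 (1990)
19. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
20. Sayadi-bander, A., Pourkarimi, L., Kasimbeyli, R., Basirzadeh, H.: Coradiant sets and ε-efficiency in multiobjective optimization. J. Glob. Optim. **68**, 587–600 (2017)
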